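# The Price of Removing the Minus Sign: Sharp Delay Bounds for Aggregating Window Likelihood Ratios on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much speed an early classifier loses when it must aggregate evidence without contradictory gradients. MSPRT-TANDEM assembles a log-likelihood ratio (LLR) matrix from the LLRs of short windows, some of which enter with a minus sign. Its authors identified this sign as a source of gradient conflict. We study all aggregation formulae, including nonlinear and time-dependent ones, whose inputs are the exact LLRs of windows of at most $N+1$ frames. Their negative gradients are limited by a *conflict level* $\beta\in[0,1]$, and $\beta=0$ means that the formula is monotone.

Consider stationary finite-state Markov sources of order $1\le r\le N$ with positive transition probabilities and hypercontractivity time at most $\kappa$, where $\kappa>1$. As the error probability vanishes, the worst-case ratio of the best attainable mean hitting time to the unrestricted optimum is exactly

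$$1+\frac{(1-\beta)\,r\,\kappa}{N+1-r}.$$

A linear formula attains this ratio, and no formula of the same conflict level improves on it, even one tailored to the source. For two Gaussian classes that differ in mean and have independent AR(1) coordinates, the linear formula is first-order optimal at its conflict level on every instance. For each $N$ and $\beta<1$, we also give a finite-horizon example in which all such formulae are close to chance while the original formula is almost always correct.

## 1 Introduction

An early classifier should stop as soon as it has enough evidence for a reliable prediction. The matrix sequential probability ratio test (MSPRT) does so with asymptotically minimal delay when it is given the LLR matrix of the whole observed sequence [5]. Miyagawa and Ebihara [1] obtain this matrix from a network that sees at most $N+1$ frames at a time. Their M-TANDEM formula, which extends [2], adds the LLRs of windows of length $N+1$ and subtracts those of the overlaps.

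They also point out a drawback of the subtraction. Each window should assign a high posterior to the true class, but raising the aggregated LLR asks the overlaps to do the opposite. They therefore propose a second formula, M-TANDEM with Oblivion (M-TANDEMwO), which keeps only the latest window. It has no gradient conflict, but it performs worse on long sequences in their experiments. This leaves open whether a better conflict-free formula could retain the optimality of the MSPRT.

We show that none can, and we find the exact worst-case loss. The difficulty lies in the size of the class. A monotone formula may take maxima, clip or discard windows, and change with time, so an efficiency calculation for weighted sums does not settle the question. We instead turn a typical sequence of the true class into a *decoy sequence*. The decoy looks at least as favorable in every window, although it is far more probable under a wrong class than the original sequence is.

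Our results are the following.

1. We define a conflict level $\beta$ that interpolates between monotone formulae and M-TANDEM. On the Markov sources described in the abstract, a linear formula of level $\beta$ is asymptotically slower than the optimal test by a factor of at most $1+(1-\beta)r\kappa/(N+1-r)$ (Theorem 3.1).
2. We prove a matching worst-case lower bound for all formulae of level $\beta$, all thresholds, and every number of classes (Theorem 3.2).
3. For two-class Gaussian mean shifts with independent AR(1) coordinates, we find the optimal factor on each instance (Theorem 4.1). We also give a finite-horizon separation (Theorem 4.2).

Throughout, the window LLRs are exact. The loss is therefore caused by aggregation and would persist with unlimited training data.

## 2 Related Work

**Sequential density ratio estimation.** The TANDEM formula is due to [2]. Its multiclass version, the gradient conflict, and the Oblivion formula are due to [1]. Later work addresses saturation of the estimated LLRs [3] and learns finite-horizon thresholds [4]. The architectures in [3] keep the negative sum and use Oblivion as a baseline. We know of no earlier delay bound for the class of conflict-free formulae.

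**Sequential tests.** Our benchmark is the asymptotic optimality of the MSPRT for dependent data [5]. Recent work treats composite hypotheses on Markov chains [6] and tests built from trained classifiers [7]. The obstruction studied here is different: the laws are known, and the inputs determine the full LLR.

**Composite likelihood.** Sums of window log-likelihoods are composite likelihoods [8], and we do not claim our linear statistic as new. The closest work is that of Hjort and Varin [9], who compare products of marginal likelihoods with the full likelihood of a Markov chain. Cox and Reid [10] subtract a multiple of the lower-order marginal log-likelihoods, and Pace et al. [11] optimize the weights. These papers study the estimation efficiency of linear combinations. We study vanishing error probabilities and optimize over nonlinear rules. Section 3.4 shows that maximal correlation does not control the loss in this regime.

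**Tools.** Comparing a test with a stochastically ordered, least favorable law is a classical idea; see Huber [12]. We use hypercontractivity [13], a one-dimensional form of the checkerboard estimate of Guerra, Rosen and Simon [14], and the convexity inequality of Ricard and Xu [15].

## 3 Gradient Conflict and Delay of the MSPRT

### 3.1 Window Log-Likelihood Ratios

Let $P_1,\dots,P_K$ be stationary laws of a sequence $x_1,x_2,\dots$, where $K\ge2$. For an interval $W$, let $x_W$ be the corresponding frames, and write $x_{s:t}$ when $W=[s,t]$. Define

$$\lambda_{kl}(x_W)=\log\frac{P_k(x_W)}{P_l(x_W)},\qquad I_{kl}=\lim_{t\to\infty}\frac{\mathbb E_k\lambda_{kl}(x_{1:t})}{t},\qquad I_k=\min_{l\ne k}I_{kl},$$

with densities in place of probabilities for continuous data.

Fix $N\ge1$. A *window* is a nonempty interval of at most $N+1$ frames, and $\mathcal W_t$ is the set of windows in $[1,t]$. With equal class priors, $\lambda_{kl}(x_W)$ is the log-ratio of the exact window posteriors. For $t\ge N+1$, the M-TANDEM formula is

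$$\sum_{s=N+1}^{t}\lambda_{kl}(x_{s-N:s})-\sum_{s=N+2}^{t}\lambda_{kl}(x_{s-N:s-1}).\tag{1}$$

It equals $\lambda_{kl}(x_{1:t})$ for Markov sources of order at most $N$. The M-TANDEMwO formula is $\lambda_{kl}(x_{t-N:t})$.

### 3.2 Conflict Level

**Definition 3.1 (Conflict level).** For $\beta\in[0,1]$, let

$$\mathcal C_\beta=\{d\in\mathbb R^{\mathcal W_t}:\ d_W\ge0\text{ and }d_W\ge\beta d_V\text{ for all windows }V\subset W\}.$$

A *formula* is a family of measurable functions $\Phi^{kl}_t$ that produces the scores

$$\hat\lambda_{kl}(t)=\Phi_t^{kl}\big((\lambda_{kl}(x_W))_{W\in\mathcal W_t}\big).$$

It has *level $\beta$* if $\Phi^{kl}_t(z+d)\ge\Phi^{kl}_t(z)$ for all $k\neq l$, all $t$ and $z$, and all $d\in\mathcal C_\beta$.

Level $0$ means that the score is nondecreasing in every window LLR, which is the absence of gradient conflict. More generally, any nondecreasing function of the quantities $z_W$ and $z_W-\beta z_V$, with $V\subset W$, has level $\beta$. A unit of positive gradient on a window can thus pay for $\beta$ units of negative gradient on its subwindows. M-TANDEMwO has level $0$, and M-TANDEM has level $1$.

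**Definition 3.2 ($\beta$-test).** A *$\beta$-test* consists of a formula of level $\beta$ and thresholds $a_{lk}(t)$. Class $k$ *passes* at time $t$ if $\hat\lambda_{kl}(t)\ge a_{lk}(t)$ for all $l\ne k$. The test stops at the first time $\tau$ at which some class passes, and it accepts the passing class of smallest index. It is *$\alpha$-valid* if, under each $P_k$, it accepts a class other than $k$ with probability at most $\alpha$.

The formula and the thresholds may depend on $\alpha$ and on the laws $P_k$. Time-dependent thresholds cover fixed-length tests and decisions forced at a deadline.

### 3.3 Upper Bound

**Definition 3.3 (Sources).** Let $1\le r\le N$, $\kappa>1$ and $p=2\kappa/(\kappa+1)$. The class $\mathcal M_K(r,\kappa)$ consists of $K$-tuples of distinct laws on a common finite alphabet such that:

- (a) Each $P_k$ is a stationary Markov chain of order at most $r$ with positive transition probabilities.
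- (b) Under each $P_k$, for all nonnegative functions $f$ and $g$,
$$\mathbb E_k\big[f(x_{1:r})\,g(x_{r+1:2r})\big]\le\|f\|_p\,\|g\|_p,\tag{2}$$
where the norms refer to the law of $x_{1:r}$.

When (b) holds, we say that the *hypercontractivity time* is at most $\kappa$. The limiting case $\kappa=1$ corresponds to independent blocks. For a Gaussian pair with correlation $\rho\ge0$, the smallest valid $\kappa$ is $(1+\rho)/(1-\rho)$ [13]. Every model satisfying (a) satisfies (b) for some finite $\kappa$ (Appendix A).

Suppose that $\lambda_{kl}(x_{1:t})/t$ converges $1$-quickly under $P_k$ to $I_{kl}\in(0,\infty)$ for all $k\neq l$. Then the least $\mathbb E_k\tau$ among all $\alpha$-valid sequential tests is $(1+o(1))|\log\alpha|/I_k$ [5]. This applies to all sources in this paper, because their deviation probabilities decay exponentially.

Put

$$m=N+1-r,\qquad \gamma=\frac{1-\beta}{m},\qquad \Pi=1+\gamma r\kappa,$$

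and consider the level-$\beta$ formula

$$\hat\lambda_{kl}(t)=\frac1m\sum_{s=N+1}^{t}\Big[\lambda_{kl}(x_{s-N:s})-\beta\,\lambda_{kl}(x_{s-N:s-m})\Big].\tag{3}$$

The subtracted window consists of the first $r$ frames of the long one. For $\beta=0$, formula (3) is, up to scale, (1) with its negative sum deleted. It is anti-symmetric and satisfies $\hat\lambda_{jk}+\hat\lambda_{kl}=\hat\lambda_{jl}$, as required in [1].

**Theorem 3.1 (Upper bound).** *For every model in $\mathcal M_K(r,\kappa)$ and every $\beta\in[0,1]$, formula (3) with a single constant threshold $a=\Pi|\log\alpha|+O(1)$ gives an $\alpha$-valid test. For every class $k$, this test satisfies*

$$\mathbb E_k\tau\le(\Pi+o(1))\frac{|\log\alpha|}{I_k}\qquad(\alpha\to0).$$

Appendix B contains the proof.

No such guarantee holds for M-TANDEMwO with constant thresholds applied from time $N+1$. If that test can stop, some word of length $N+1$ makes it accept a class. The same word opens the sequence under a different class with probability bounded below independently of the thresholds. Oblivion therefore has an error floor on every model in $\mathcal M_K(r,\kappa)$, whereas deleting the negative sum costs a bounded factor in delay.

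### 3.4 Lower Bound

**Theorem 3.2 (Lower bound).** *Let $K\ge2$, $1\le r\le N$, $\kappa>1$, $\beta\in[0,1)$ and $\varepsilon>0$. There are a model in $\mathcal M_K(r,\kappa)$ and an $\alpha_0>0$ such that, for all $\alpha<\alpha_0$, every $\alpha$-valid $\beta$-test satisfies*

$$\mathbb E_k\tau\ge(\Pi-\varepsilon)\frac{|\log\alpha|}{I_k}\qquad\text{for all }k\le2\lfloor K/2\rfloor.$$

The proof, in Appendix C, uses two kinds of evidence. One appears only in transitions and is renewed at almost every frame. The other is a rare decoy state, which a wrong class is very unlikely to enter but less unlikely to remain in. Every window that contains the decoy counts the improbability of entering it again. A monotone formula cannot undo this repeated counting.

Together with the benchmark of [5] for $\beta=1$, the two theorems give

$$\sup_{\mathcal M_K(r,\kappa)}\ \max_k\ \limsup_{\alpha\to0}\ \inf_{\alpha\text{-valid }\beta\text{-tests}}\frac{I_k\,\mathbb E_k\tau}{|\log\alpha|}=1+\frac{(1-\beta)r\kappa}{N+1-r}.\tag{4}$$

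**Conflict-free formulae.** Under the $N$-th order Markov assumption of [1], the factor for $\beta=0$ is $1+N\kappa$. For first-order sources it is $1+\kappa/N$, so a worst-case factor of $1+\varepsilon$ requires $N\ge\kappa/\varepsilon$. M-TANDEM attains the factor $1$ on these sources with $N=1$.

**Partial conflict.** The excess delay in (4) is linear in $1-\beta$. No level below $1$ preserves asymptotic optimality over the class.

**Correlation does not suffice.** The model in Theorem 3.2 can be chosen so that adjacent blocks have arbitrarily small maximal correlation (Appendix C.5). The factor can therefore be arbitrarily large even when all functions of adjacent blocks are almost uncorrelated.

## 4 Gaussian Examples

The model behind Theorem 3.2 has large per-frame LLRs. We now show that the obstruction also occurs with arbitrarily weak signals.

### 4.1 Models

Let $K=2$ and $\beta<1$. Take $r=1$ in (3), so that $\gamma=(1-\beta)/N$. Each frame has finitely many coordinates, which are independent stationary Gaussian AR(1) processes. Coordinate $j$ has variance $1$ and lag-one correlation $\rho_j\in(-1,1)$. Its mean is $\delta_j/2$ in class 1 and $-\delta_j/2$ in class 2, where $\delta\ne0$. Define

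$$\kappa_j=\frac{1+\rho_j}{1-\rho_j},\qquad I=\sum_j\frac{\delta_j^2}{2\kappa_j},\qquad Z_j=1+\gamma\kappa_j.$$

Then $I_1=I_2=I$. Let $\langle\cdot\rangle$ denote the average over $j$ with weights $\delta_j^2/(2I\kappa_j)$, and let $F$ be the standard normal distribution function.

### 4.2 Results

**Theorem 4.1 (Optimality on every instance).** *For every model of Section 4.1 and $k=1,2$,*

$$\lim_{\alpha\to0}\ \inf_{\alpha\text{-valid }\beta\text{-tests}}\frac{I\,\mathbb E_k\tau}{|\log\alpha|}=\Gamma:=\frac{\langle Z^2\rangle}{\langle Z\rangle^2}.$$

*Formula (3) with a single constant threshold attains the limit for both classes.*

The factor $\Gamma$ does not change when $\delta$ is rescaled. It exceeds $1$ exactly when two informative coordinates have different correlations.

**Theorem 4.2 (Finite horizon).** *Let $T\ge N+1$ and $\sigma>0$. Take two coordinates with $\kappa_1=1$, $\kappa_2=T$, $\delta_1=\sigma$ and $\delta_2=\sigma\sqrt{1+1/\gamma}$.*

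- *The sign of the M-TANDEM formula at time $T$ has averaged per-class error at most $F(-\sigma\sqrt T/2)$.*
- *Every $\beta$-test that stops by time $T$ has averaged per-class error at least $F(-\sigma\sqrt{2+2/\gamma})$.*

With $\sigma=T^{-1/4}$ and $T\to\infty$, the two bounds tend to $0$ and $1/2$. For a numerical example, take $N=10$, $T=10^4$, $\sigma=0.05$ and $\beta=0$. M-TANDEM then has error below $0.7\%$, and every conflict-free test that stops by time $T$ has error above $40\%$. Both theorems are proved in Appendix D.

## 5 Conclusion

The negative terms of M-TANDEM cannot be removed or uniformly weakened without losing asymptotic optimality. Equation (4) gives the exact worst-case loss on finite-state Markov sources. If gradient conflict must be avoided, summing the long windows is minimax optimal to first order.

The bounds concern formulae whose inputs are the true window LLRs. They do not apply to a network trained to output a different quantity, such as the conditional LLR of the newest frame. They also do not measure how much gradient conflict slows training.

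# Appendix

## A Hypercontractivity

Put $\rho=(\kappa-1)/(\kappa+1)$, so that $p=1+\rho$, and let $q=p/(p-1)$. Then

$$\frac2p=1+\frac1\kappa,\qquad \frac1p=\frac1\kappa+\frac1q.$$

Call a pair $(Y,Y')$ of finite-valued variables with equal marginals *hypercontractive* if $\mathbb Ef(Y)g(Y')\le\|f\|_p\|g\|_p$ for all $f,g\ge0$. Write $f_0=f-\mathbb Ef$.

**Lemma A.1.** *(i) If $|\operatorname{Cov}(f(Y),g(Y'))|\le\rho\|f_0\|_p\|g_0\|_p$ for all $f,g$, then $(Y,Y')$ is hypercontractive. (ii) A product of independent hypercontractive pairs is hypercontractive.*

*Proof.* Theorem 1 of [15], applied to the ordinary expectation, states that

$$(\mathbb Ef)^2+(p-1)\|f_0\|_p^2\le\|f\|_p^2\qquad(1<p\le2).$$

By this inequality and Cauchy–Schwarz,

$$\mathbb Ef(Y)g(Y')\le\mathbb Ef\,\mathbb Eg+\rho\|f_0\|_p\|g_0\|_p\le\|f\|_p\|g\|_p.$$

For (ii), let $(U,U')$ and $(V,V')$ be the independent pairs. Conditioning on $(V,V')$ gives

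$$\mathbb Ef(U,V)g(U',V')\le\mathbb E\big[\|f(\cdot,V)\|_p\,\|g(\cdot,V')\|_p\big]\le\|f\|_p\|g\|_p.\qquad\square$$

Under Definition 3.3(a), adjacent blocks have a strictly positive joint law, so their maximal correlation $\sigma_0$ is less than $1$. If $\pi_{\min}$ is the smallest block probability, then

$$|\operatorname{Cov}(f,g)|\le\sigma_0\|f_0\|_2\|g_0\|_2\le\sigma_0\,\pi_{\min}^{-1/\kappa}\|f_0\|_p\|g_0\|_p.$$

For large $\kappa$, the last constant is at most $\rho$. Hence (a) implies (b) for some finite $\kappa$.

**Lemma A.2 (Checkerboard estimate).** *Let $(Y_i)$ be a stationary Markov chain such that $(Y_1,Y_2)$ is hypercontractive. For nonnegative $f_1,\dots,f_n$,*

$$\mathbb E\prod_{i=1}^nf_i(Y_i)\le\prod_{i=1}^n\|f_i\|_\kappa.$$

*Proof.* Let $Q$ be the transition operator. Duality gives $\|Qg\|_q\le\|g\|_p$ for $g\ge0$. Hölder's inequality then gives $\|f\,Qg\|_p\le\|f\|_\kappa\|g\|_p$. Apply this repeatedly to $f_1Q(f_2Q(\cdots f_nQ1))$. The mean of this function is the left-hand side and is at most its $p$-norm. $\square$

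## B Proof of Theorem 3.1

Fix $k\ne l$ and define

$$h_s=\lambda_{kl}(x_{s-r+1:s}),\qquad g_s=\log\frac{P_k(x_s\mid x_{s-r:s-1})}{P_l(x_s\mid x_{s-r:s-1})}.$$

Let $G_t=\sum_{s=r+1}^tg_s$, $H_t=\sum_{s=r+1}^th_s$ and $S_t=G_t+\gamma H_t$. By the Markov property, the bracket in (3) equals

$$(1-\beta)h_{s-m}+\sum_{j=s-m+1}^{s}g_j.$$

Thus $\hat\lambda_{kl}(t)$ and $S_t$ differ only by a bounded number of terms near the two endpoints. The alphabet is finite and all probabilities are positive, so

$$|\hat\lambda_{kl}(t)-S_t|\le C_1\tag{5}$$

uniformly over times and sequences.

**Exponential moment.** Put $\theta=1/\Pi$. We claim that

$$\mathbb E_le^{\theta S_t}\le1\qquad\text{for all }t.\tag{6}$$

We have $\mathbb E_le^{G_t}=1$, which proves the claim when $\beta=1$.

Let $\beta<1$. Split the indices in $H_t$ into their $r$ residue classes modulo $r$. Within one class, the blocks $x_{s-r+1:s}$ are disjoint and adjacent. They form a stationary Markov chain satisfying (2). Moreover, under $P_l$,

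$$\|e^{h_s/\kappa}\|_\kappa^\kappa=\mathbb E_le^{h_s}=1.$$

Hölder's inequality and Lemma A.2 give

$$\mathbb E_le^{H_t/(r\kappa)}\le\prod_{j=0}^{r-1}\Big(\mathbb E_l\prod_{s\equiv j}e^{h_s/\kappa}\Big)^{1/r}\le1.$$

Since $\theta\gamma/(1-\theta)=1/(r\kappa)$, another application of Hölder's inequality gives

$$\mathbb E_le^{\theta S_t}\le\big(\mathbb E_le^{G_t}\big)^\theta\big(\mathbb E_le^{H_t/(r\kappa)}\big)^{1-\theta}\le1.$$

**Error probability.** Under $P_l$, the overlapping blocks $x_{s-r+1:s}$ form a finite irreducible chain. Multiply each of its transition probabilities by the corresponding value of $e^{\theta(g_s+\gamma h_s)}$. The resulting matrix has a Perron root $\mu$ and a positive right eigenvector $\phi$. By (6),

$$\mu^{n}\,\mathbb E_l\phi(x_{1:r})=\mathbb E_l\big[e^{\theta S_{r+n}}\phi(x_{n+1:n+r})\big]\le\max\phi$$

for every $n$, so $\mu\le1$. Therefore $e^{\theta S_t}\phi(x_{t-r+1:t})$, $t\ge r$, is a nonnegative supermartingale. Ville's inequality and (5) give, for $a>0$,

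$$P_l\Big(\sup_t\hat\lambda_{kl}(t)\ge a\Big)\le\frac{\max\phi}{\min\phi}\,e^{\theta C_1}e^{-\theta a}.$$

Summing over $k\ne l$ bounds every error probability by $Ce^{-\theta a}$, where $C\geq1$ does not depend on $a$. The threshold $a=\Pi\log(C/\alpha)$ is therefore $\alpha$-valid.

**Hitting time.** Under $P_k$ we have $\mathbb E_kg_s=I_{kl}$, which is positive because the laws are distinct and have full support. Also $\mathbb E_kh_s\ge0$, because it is a Kullback–Leibler divergence. The increments of $S_t$ therefore have mean at least $I_k$.

Fix $0<c<I_k$. By (5) and the large deviation bound for additive functionals of finite irreducible chains [16, §3.1], $P_k(\hat\lambda_{kl}(t)<ct)$ decays exponentially in $t$. For $t\ge a/c$, the event $\tau>t$ implies $\hat\lambda_{kl}(t)<ct$ for some $l\ne k$. Summing over $t$ gives $\mathbb E_k\tau\le a/c+O(1)$. Let $\alpha\to0$ and then $c\uparrow I_k$. $\square$

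## C Proof of Theorem 3.2

### C.1 Comparing Two Sequences

**Lemma C.1.** *Let $A\subset\{1,\dots,K\}$, let $x$ and $x'$ have length $t$, and let $d\in\mathcal C_\beta$. Suppose that, for every window $W$,*

$$\lambda_{kl}(x'_W)-\lambda_{kl}(x_W)=\big(\mathbf 1[k\in A]-\mathbf 1[l\in A]\big)\,d_W.$$

*If a $\beta$-test accepts a class in $A$ by time $t$ on $x$, it also does so on $x'$.*

*Proof.* The restriction of $d$ to an earlier time still lies in $\mathcal C_\beta$. At each time, passing from $x$ to $x'$ can therefore only raise the scores $\hat\lambda_{kl}$ with $k\in A$ and only lower those with $k\notin A$. So the set of passing classes in $A$ can only grow, and the set of passing classes outside $A$ can only shrink.

Suppose the test accepts $k\in A$ at time $s\le t$ on $x$. On $x'$, no class outside $A$ passes before $s$. At time $s$, class $k$ passes, and no class outside $A$ with a smaller index does. $\square$

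### C.2 Construction

Choose $\beta'\in(\beta,1)$, an integer $n\ge5N$, a number $\eta\in(0,1/4)$, and an integer $D$ with $2^{-D/q}\le\rho$. The last parameter, $B$, will be large. Put

$$\Pi'=1+\frac{(1-\beta')r\kappa}{m},\qquad L=\frac{\Pi'B}{\kappa},\qquad \xi=\eta e^{-B}.$$

Constants in $O(1)$ and $\asymp$ may depend on the earlier parameters. They do not depend on $B$, on time, or on the sequence.

Class $2j-1$ has *tag* $j$ and *sign* $y=+1$. Class $2j$ has tag $j$ and sign $y=-1$. For each class, we first define a stationary first-order chain with three independent components $(u,v,w)$.

**Signal.** Let $u=(c,\omega)\in\{-1,0,1\}\times\{0,1\}^D$. Under the law $\nu$, the vector $\omega$ is uniform and independent of $c$. The variable $c$ equals $0$ with probability $\eta$ and is otherwise a fair sign. Define

$$\chi(u,u')=cc'(-1)^{\omega\cdot\omega'},\qquad Q^{u}_y(u,u')=\nu(u')\big[1+y\tanh(L/2)\chi(u,u')\big].$$

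The function $\chi$ has $\nu$-mean zero in each argument. Hence $Q^u_y$ is a positive transition matrix with stationary law $\nu$. Moreover,

$$\log\frac{Q^u_+(u,u')}{Q^u_-(u,u')}=L\chi(u,u'),\qquad Q^u_y(u,u')\ge\nu(u')e^{-L}.\tag{7}$$

Consider the operator with kernel $\chi$ with respect to $\nu$. Its norm from $L^1$ to $L^\infty$ is at most $1$. Its norm on $L^2$ is at most $2^{-D/2}$, by orthogonality of the characters $(-1)^{\omega\cdot\omega'}$. By the Riesz–Thorin theorem, its norm from $L^p$ to $L^q$ is at most $2^{-D/q}\le\rho$. Since

$$\operatorname{Cov}(f(u),g(u'))=y\tanh(L/2)\sum_{u,u'}\nu(u)\nu(u')\chi(u,u')f_0(u)g_0(u'),$$

Lemma A.1(i) shows that this component is hypercontractive.

**Decoy.** Let $v\in\{-1,0,1\}$, and set

$$\pi_y(y)=\eta,\qquad \pi_y(-y)=\xi,\qquad \pi_y(0)=1-\eta-\xi.$$

With $\psi(v)=\mathbf 1[v=-y]/\xi-1$, define

$$Q^v_y(v,v')=\pi_y(v')\big[1+\rho\,\xi^{1+1/\kappa}\psi(v)\psi(v')\big].$$

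The bracket equals $1+\rho\xi^{1/\kappa-1}(1-\xi)^2$ when $v=v'=-y$. In all other cases it lies in $[1-\rho,2]$. Since $\psi$ has mean zero, $Q^v_y$ is a positive transition matrix with stationary law $\pi_y$, and

$$Q^v_y(v,v')\asymp\begin{cases}1,&v'\ne-y,\\ e^{-B},&v'=-y,\ v\ne-y,\\ e^{-B/\kappa},&v=v'=-y.\end{cases}\tag{8}$$

Here $\operatorname{Cov}(f(v),g(v'))=\rho\,\xi^{2/p}f_0(-y)g_0(-y)$, and $\xi^{1/p}|f_0(-y)|\le\|f_0\|_p$. Lemma A.1(i) shows that this component is also hypercontractive.

**Tag.** The variables $w_s\in\{1,\dots,\lceil K/2\rceil\}$ are i.i.d. Under a class with tag $j$, the probability of the value $i$ is proportional to $e^{L\mathbf 1[i=j]}$. Independent pairs are hypercontractive. For $K=2$ this component is constant.

**Interleaving.** Interleave $r$ independent stationary copies of the chain $(u,v,w)$, one on each residue class modulo $r$. The resulting process is stationary, and the conditional law of $x_s$ given the past depends only on $x_{s-r}$. By Lemma A.1(ii), the model belongs to $\mathcal M_K(r,\kappa)$.

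Divergence rates add over independent components. For two classes of opposite sign, the signal contributes $(1-\eta)^2L\tanh(L/2)$. For two classes with different tags, the tag contributes $L(e^L-1)/(e^L+\lceil K/2\rceil-1)$. Thus, for every $k$,

$$I_k\ge(1-o(1))(1-\eta)^2L\qquad(B\to\infty).\tag{9}$$

### C.3 The Decoy Sequence

Fix $k\le2\lfloor K/2\rfloor$, and let $\bar k$ be the class with the same tag and the opposite sign. We take the sign of $k$ to be $+1$. For the other case, reverse the signs of $\chi$ and $v$ in what follows.

Call a pair of times $(s-r,s)$ an *edge*. Split a sequence $x$ of length $t$ into $\lfloor t/n\rfloor$ segments of length $n$ and a remainder. A segment is *clean* if:

- all its frames have $v=0$ and carry the tag of $k$;
- all edges inside it have $\chi=1$.

Number the frames of a clean segment $1,\dots,n$, and put

$$J=[N+1,\ n-N],\qquad J^\circ=[N+r+1,\ n-N-r].$$

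We call $J^\circ$ the *core*. Obtain $x'$ from $x$ by making two changes in every clean segment: set $v_s=+1$ on $J$, and set $c_s=0$ on $J^\circ$.

The core has at least $r$ frames, so an edge touches it exactly when both ends of the edge lie in $J$. On these edges $\chi$ changes from $1$ to $0$. On all other edges it is unchanged.

**Lemma C.2.** *For sufficiently large $B$, every sequence $x$ and its modification $x'$ satisfy the hypothesis of Lemma C.1, with $A$ the set of classes of sign $+1$.*

*Proof.* The tags are unchanged, and the laws of $u$ and $v$ depend only on the sign. The change in the window LLRs therefore has the required form, where $d_W$ is the change in $\lambda_{k\bar k}$ on $W$. It remains to show that $d\in\mathcal C_\beta$.

If $W$ meets none of the intervals $J$, then $d$ vanishes on $W$ and on all its subwindows.

Otherwise $W$ lies inside one clean segment, because $J$ has a margin of $N$ frames on each side. Let $i=|W\cap J|$. The interval $W\cap J$ meets $\min(i,r)$ of the interleaved chains and contains $(i-r)_+$ edges.

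By (7), the signal contributes $-L(i-r)_+$ to $d_W$.

Before the change, the decoy word in $W$ has probability $\asymp1$ under both signs. After the change, it still has probability $\asymp1$ under the sign $+1$. Under the sign $-1$, the first $+1$ in each interleaved chain has probability $\asymp e^{-B}$, whether it opens the window or follows a $0$. By (8), each later $+1$ has probability $\asymp e^{-B/\kappa}$, and all other factors are $\asymp1$. The decoy therefore contributes

$$B\min(i,r)+(i-r)_+B/\kappa+O(1).$$

Since $L-B/\kappa=(1-\beta')rB/m$, we obtain

$$d_W=B\varphi(i)+O(1),\qquad \varphi(i)=\min(i,r)-(i-r)_+\frac{(1-\beta')r}{m}.$$

The function $\varphi$ increases from $1$ to $r$ and then decreases to $\varphi(N+1)=\beta'r$. Hence $\varphi(i)\ge\beta'$, and $\varphi(i)\ge\beta'\varphi(i')$ for $0\le i'\le i$, where $\varphi(0)=0$. For every $V\subset W$, it follows that

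$$d_W\ge\beta'B-O(1),\qquad d_W-\beta d_V\ge(1-\beta/\beta')B\varphi(i)-O(1)\ge(\beta'-\beta)B-O(1).$$

Both lower bounds are positive for large $B$. $\square$

### C.4 Probability of the Decoy Sequence

Under $P_k$, a frame has $v\ne0$ with probability $\eta+\xi$ and a wrong tag with probability at most $Ke^{-L}$. An edge has $\chi\ne1$ with probability at most $2\eta+2e^{-L}$. For large $B$, a segment therefore fails to be clean with probability at most $4n\eta$.

Call $x$ *typical* if at most a fraction $5n\eta$ of its segments are not clean. The segments form a finite irreducible Markov chain, so

$$P_k(x_{1:t}\text{ is typical})\to1\qquad(t\to\infty).\tag{10}$$

Put $\zeta=5n\eta+5N/n$. A clean segment has at most $4N$ frames outside its core. For $t\ge n^2$, a typical sequence therefore has at most $\zeta t$ frames outside the cores of clean segments.

Factor $P_{\bar k}(x')$ into $t$ conditional probabilities. At a core frame:

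- the signal factor is $\eta2^{-D}$, because $c_s=0$;
- the decoy factor is $\asymp e^{-B/\kappa}$, because $v_{s-r}=v_s=+1$;
- the tag factor is $\asymp1$.

At any other frame, including the first $r$, the factor is at least $e^{-B-2L-O(1)}$. Hence, for typical $x$ and $t\ge n^2$,

$$P_{\bar k}(x')\ge e^{-Rt},\qquad R=\frac B\kappa+\zeta(B+2L)+C_0,\tag{11}$$

where $C_0\geq0$ does not depend on $B$ or $t$.

### C.5 Completing the Proof

Fix the model and take any $\alpha$-valid $\beta$-test. Let $t$ be the largest integer with $Rt<|\log\alpha|$. For small $\alpha$ we have $t\ge n^2$.

Suppose the test accepts $k$ by time $t$ on some typical sequence $x$. By Lemmas C.1 and C.2, it accepts a class of sign $+1$ on $x'$. By (11), its error probability under $P_{\bar k}$ is then at least $e^{-Rt}>\alpha$, a contradiction. Therefore

$$P_k(\tau\le t)\le P_k(x_{1:t}\text{ is not typical})+\alpha.$$

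By (10), this gives $\mathbb E_k\tau\ge(1-o(1))|\log\alpha|/R$ as $\alpha\to0$, uniformly over the tests. By (9) and the definition of $R$,

$$\liminf_{B\to\infty}\frac{I_k}{R}\ge\frac{(1-\eta)^2\,\Pi'}{1+\zeta(\kappa+2\Pi')}.$$

Choose $\beta'$ close to $\beta$, then $n$ large, and then $\eta$ small, so that the right-hand side exceeds $\Pi-\varepsilon/2$. Next fix $B$ so large that the preceding estimates hold and $I_k/R>\Pi-\varepsilon/2$ for every $k$. A sufficiently small $\alpha_0$ now gives the theorem. $\square$

**Maximal correlation.** The covariance formulae in Section C.2 bound the maximal correlations of the signal and decoy pairs by $2^{-D/2}$ and $\rho\xi^{1/\kappa}$. The maximal correlation of a product of independent pairs is the largest of those of its factors [17]. Since $D$ and then $B$ may be taken arbitrarily large, the maximal correlation of adjacent blocks can be made arbitrarily small.

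## D Proofs for the Gaussian Examples

Let $\Sigma$ be the covariance matrix of $n$ consecutive values of coordinate $j$. Factoring the AR(1) density into conditional densities gives

$$\mathbf 1^\top\Sigma^{-1}\mathbf 1=1+(n-1)\frac{(1-\rho_j)^2}{1-\rho_j^2}=1+\frac{n-1}{\kappa_j}.$$

Adding a fixed vector $b$ to every frame therefore changes $\lambda_{12}$ on each window of length $n$ by

$$d_n=\sum_j\delta_jb_j\Big(1+\frac{n-1}{\kappa_j}\Big).\tag{12}$$

Let $P^*$ be the law of $x+b$ when $x\sim P_1$. On $t$ frames, $P^*$ and $P_2$ are Gaussian with the same covariance. Their squared Mahalanobis distance is

$$\Delta_t^2=\sum_j(\delta_j+b_j)^2\Big(1+\frac{t-1}{\kappa_j}\Big).\tag{13}$$

Let $E_t$ be the event that a given $\beta$-test accepts class 1 by time $t$. If the increments (12) lie in $\mathcal C_\beta$, Lemma C.1 with $A=\{1\}$ gives

$$P_1(E_t)\le P^*(E_t).\tag{14}$$

### D.1 Proof of Theorem 4.1

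Put $\theta=\langle Z\rangle/\langle Z^2\rangle$.

**Lower bound.** Take $b_j=\delta_j(\theta Z_j-1)$ and put $c=2I(1-1/\Gamma)\ge0$. Then

$$\sum_j\frac{\delta_jb_j}{\kappa_j}=2I(\theta\langle Z\rangle-1)=-c,\qquad \sum_j\frac{\delta_jb_jZ_j}{\kappa_j}=2I\big(\theta\langle Z^2\rangle-\langle Z\rangle\big)=0.$$

Since $Z_j/\kappa_j=1/\kappa_j+\gamma$, these identities give $\sum_j\delta_jb_j=c/\gamma$. By (12),

$$d_n=\frac c\gamma\big(1-(n-1)\gamma\big)\in\Big[\frac{\beta c}{\gamma},\ \frac c\gamma\Big]\qquad(1\le n\le N+1).$$

Hence $d\in\mathcal C_\beta$, and (14) applies. Equation (13) gives

$$\Delta_t^2=2I\theta^2\langle Z^2\rangle t+O(1)=2It/\Gamma+O(1).$$

An $\alpha$-valid test has $P_2(E_t)\le\alpha$. The Neyman–Pearson lemma therefore yields

$$P_1(\tau\le t)\le\alpha+P^*(E_t)\le\alpha+F\big(F^{-1}(\alpha)+\Delta_t\big).$$

Take $t=\lfloor(1-\varepsilon)\Gamma|\log\alpha|/I\rfloor$ with $\varepsilon\in(0,1)$. Since $F^{-1}(\alpha)\sim-\sqrt{2|\log\alpha|}$, the right-hand side tends to $0$. Letting $\varepsilon\downarrow0$ proves the lower bound for class 1. For class 2, use $-b$ and $A=\{2\}$.

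**Upper bound.** In the notation of Appendix B,

$$h_s=\sum_j\delta_jx_{s,j},\qquad g_s=\sum_j\frac{\delta_j(x_{s,j}-\rho_jx_{s-1,j})}{1+\rho_j}.$$

Formula (3) therefore equals $\sum_{s\le t}\sum_j(\delta_jZ_j/\kappa_j)x_{s,j}$ plus a linear combination, with bounded coefficients, of the first and last $N+1$ frames.

The sum $\sum_{s\le t}x_{s,j}$ has variance $\kappa_jt+O(1)$ and bounded covariance with each single frame. Thus $\hat\lambda_{12}(t)$ is Gaussian, with mean $\pm I\langle Z\rangle t+O(1)$ under the two classes and variance $2I\langle Z^2\rangle t+O(1)$.

For $0<\theta'<\theta$, the series $\sum_t\mathbb E_2e^{\theta'\hat\lambda_{12}(t)}$ converges. A union bound and symmetry bound both error probabilities by $C(\theta')e^{-\theta'a}$. So a threshold $a=|\log\alpha|/\theta'+O(1)$ is $\alpha$-valid.

Gaussian tail bounds and the hitting-time argument of Appendix B give $\mathbb E_k\tau\le(1+o(1))\,a/(I\langle Z\rangle)$. Let $\theta'\uparrow\theta$ sufficiently slowly as $\alpha\to0$. Since $\theta\langle Z\rangle=1/\Gamma$, this proves the upper bound. $\square$

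### D.2 Proof of Theorem 4.2

The sources are first-order Markov, so (1) is the exact LLR at time $T$. The first coordinate alone contributes $\sigma^2T$ to the squared Mahalanobis distance between the classes. This proves the first claim.

For the second claim, take $b=(-\delta_1,\delta_2)$. Equation (12) gives

$$d_n=\frac{\sigma^2}{\gamma}+(n-1)\Big(\frac{\delta_2^2}{T}-\sigma^2\Big).$$

If the slope is nonnegative, then $d_n$ is positive and nondecreasing. If it is negative, it is at least $-\sigma^2=-\gamma d_1$, so $\beta d_1\le d_n\le d_1$ for $n\le N+1$. In both cases $d\in\mathcal C_\beta$.

By (13), $\Delta_T^2\le8\delta_2^2=8\sigma^2(1+1/\gamma)$. By (14), a $\beta$-test that stops by time $T$ has averaged per-class error

$$\frac{1-P_1(E_T)+P_2(E_T)}2\ \ge\ \frac{1-P^*(E_T)+P_2(E_T)}2\ \ge\ F(-\Delta_T/2)\ \ge\ F\big(-\sigma\sqrt{2+2/\gamma}\big).$$

The middle inequality holds because $F(-\Delta_T/2)$ is the Bayes error for distinguishing $P^*$ from $P_2$ with equal priors. $\square$
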